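# Optimal Routing in Networks With Long Transit Delays: The Exponents 0, 1/3, 2/5, 3/7, …, 1/2

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider dynamic routing in an arbitrary fixed network with Poisson arrivals, exponential transmission times, and a load that can be carried with spare capacity. The link transit delays are integer multiples of a large parameter $d$. Routers may schedule packets and idle links, and signalling between them is at least as fast as the links. We ask by how much the least achievable mean end-to-end delay exceeds the minimum-cost flow bound.

If the flow problem has no bottleneck link, the excess is $\Theta(1)$. Otherwise it is governed by the zeros of one polynomial. It is $\Theta(\log d)$ if all zeros lie outside the unit circle, and $\Theta(\sqrt d)$ if some zero lies inside. In the remaining case it is $d^{(m-1)/(2m-1)}$ up to logarithmic factors, where $m$ is the largest multiplicity of a zero on the circle. Every $m\ge1$ occurs. With a single destination only the orders $1$, $\log d$ and $\sqrt d$ occur, and a condition on paths decides between the last two.

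keywords: Dynamic routing; Transit delay; Forking node; Delayed information; Multicommodity flow.

## I. INTRODUCTION

Suppose a router has two paths to a destination, one slower than the other by $d$ packet times. It should keep the faster path full without building a long queue in front of it. Elhafsi and Molle [1] studied this *forking node*. They proposed joining the shortest queue with a bias toward the faster path, and reported a best bias of order only $\log d$. Random splitting does much worse when the faster path is overloaded. Leaving a fraction $\varepsilon$ of that path idle costs order $\varepsilon d$ in detours and order $1/\varepsilon$ in queueing, so the loss is of order $\sqrt d$.

The applications in [1] are Internet core and optical networks, where a fiber holds many packets and $d$ is large. That model represents everything beyond the fork by a constant. In a network, however, the traffic diverted at one fork reaches other forks and bottlenecks one transit delay later, and must be dealt with again. In which networks does the logarithmic delay survive, and what replaces it when it does not?

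Earlier work covers parts of this question. Gallager [2] optimized static splitting, and Kelly and Laws [3] studied dynamic routing in heavy traffic. The closest results are the cost–backlog tradeoffs of stochastic network optimization. Berry and Gallager [4] found a square-root law, and Neely [5] found a logarithmic law for piecewise linear costs. Huang and Neely [6] obtained backlog $O(\log^2V)$ at cost gap $O(1/V)$ in general networks with discrete actions, allowing a few packets to be dropped. These models can charge for a long link, but they do not make its packets arrive late.

Mitra [7] found square-root queues for window control over a long path. Dispatching to parallel stations with old information or travel delays is studied in [8]–[11]. We know of no earlier determination of the order of the optimal excess delay in a general network with long links.

We determine its exponent for every network with integer link lengths. To keep the bottlenecks full with short queues, each random fluctuation must be cancelled by diverting traffic. Each diversion causes a new fluctuation downstream, so the original one has an *echo*.

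- If the echo dies out, the excess delay is logarithmic.
- If it grows exponentially, or if the cancellation is impossible or would have to start too early, no policy improves on the order $\sqrt d$ of random splitting.
- If it persists, or grows polynomially, the exponents $0,1/3,2/5,3/7,\dots$ appear.

The lower bounds hold for all policies, including centralized ones. We borrow two ideas from control theory: disturbance decoupling [12], and the principle that zeros limit achievable accuracy [13]. Our policy also corrects fluctuations one dyadic scale at a time, as in the matching argument of [14]. We do not use the structural theorems of [1].

Section II gives the model and defines the echo polynomial. Section III states the main theorem and proves the lower bounds, and Section IV constructs the policies. Section V treats single-destination networks and shows that every exponent occurs. Section VI concludes.

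## II. MODEL DESCRIPTION AND FORMULATION

### 1. Model Description

*Network:* The network is a finite directed multigraph, initially empty. Link $e$ runs from its tail $e^-$ to its head $e^+$, and has capacity $\mu_e>0$ and integer length $\ell_e\ge1$. A packet sent on $e$ reaches $e^+$ after time $\ell_ed$. Parallel links represent the channels of a link group. Each of finitely many traffic classes has a destination, where its packets leave.

*Events:* Class-$k$ packets enter at node $v$ according to a Poisson process $A_{vk}$ of rate $\lambda_{vk}$. These rates are not all zero, and vanish at the destination of $k$. Link $e$ has a Poisson process $S_e$ of transmission opportunities, of rate $\mu_e$. All these processes are independent. We say that $A_{vk}$ is *located* at $v$, and $S_e$ at $e^-$.

*Decision:* At each opportunity, link $e$ may send any one packet waiting at $e^-$. This includes exponential service with any routing and scheduling rule. Policies may depend on all the network parameters.

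*Information:* Events at $u$ become known at $w$ after time $\delta(u,w)d$. The $\delta(u,w)$ are nonnegative integers that satisfy the triangle inequality, $\delta(u,u)=0$, and $\delta(e^-,e^+)\le\ell_e$. The transmissions of $w$ up to time $t$ must be a function of a common random seed and, for each $u$, of the processes located at $u$ up to time $t-\delta(u,w)d$. Taking $\delta\equiv0$ gives a fully informed central controller.

*Criterion:* Let $N(t)$ be the number of packets waiting or in transit. The cost of a policy is
$$\bar N=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E N(t)\,dt .$$
By Little's law, dividing by the total arrival rate turns this into mean end-to-end delay.

Throughout, $d$ is large. The positive constants $c,C$ may depend on the network, the rates and $\delta$, but not on $d$ or the policy.

### 2. Linear Programming Formulation

Let $L$ be the minimum of $\sum\ell_ex_{ek}$ over $x\ge0$ subject to
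$$\sum_{e^-=v}x_{ek}-\sum_{e^+=v}x_{ek}=\lambda_{vk},\qquad x_e:=\sum_kx_{ek}\le\mu_e. \tag{1}$$
The destination of $k$ has no class-$k$ equation and no outgoing class-$k$ variables. We assume that some feasible $x^\circ$ has $x^\circ_e<\mu_e$ for all $e$. Removing cycles, we take $x^\circ$ acyclic in each class. Our subject is the *optimal excess*
$$R(d)=\inf\bar N-dL,$$
where the infimum is over all policies.

A pair $(e,k)$ is *used* if $x_{ek}>0$ in some optimal solution. A link is a *bottleneck* if $x_e=\mu_e$ in every optimal solution. By averaging, fix an optimal $x^*$ that is positive exactly on the used pairs and saturates exactly the bottlenecks.

By strict complementarity [15], there are potentials $\pi_{vk}$, zero at the destinations, and prices $p_e\ge0$ such that
$$\bar\ell_{ek}:=\ell_e+p_e+\pi_{e^+k}-\pi_{e^-k}\ge0,\qquad L=\sum\pi_{vk}\lambda_{vk}-\sum p_e\mu_e. \tag{2}$$
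Here $p_e>0$ exactly on the bottlenecks, and $\bar\ell_{ek}>0$ exactly on the unused pairs. Potentials decrease along used pairs, so following the used pairs of a class always leads to its destination.

### 3. What is the Echo Polynomial?

Let $z$ stand for a delay of $d$. The polynomial matrix $M(z)$ has one column for each used pair. It has a *node row* $(v,k)$ whenever $v$ is the tail of a used pair of class $k$, and a *link row* for each bottleneck $e$:
$$(Mx)_{vk}=\sum_{e^-=v}x_{ek}-\sum_{e^+=v}z^{\ell_e}x_{ek},\qquad (Mx)_e=\sum_kx_{ek}. \tag{3}$$

The link rows and the node rows with $\lambda_{vk}>0$ are called *random*. A random row $j$ has a Poisson process $W_j$, namely $S_e$ or $A_{vk}$, whose location we call $\omega(j)$. For other rows put $W_j=0$. Let $\mathbf 1_j$ be the unit vector of row $j$. Let $\Delta_j(z)$ be the diagonal matrix with entry $z^{\delta(\omega(j),e^-)}$ for the pair $(e,k)$.

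Consider the real polynomials $f$ such that, for every random row $j$, some polynomial vector $P_j$ satisfies
$$M(z)\Delta_j(z)P_j(z)=f(z)\mathbf 1_j. \tag{4}$$
They form an ideal. The *echo polynomial* $q$ is its monic generator, with $q=0$ if the ideal is zero. When $f=q\neq0$, the vector $\Delta_jP_j/q$ describes a rerouting that cancels one extra event of $W_j$. The proof of Proposition 1 shows how to compute $q$ from Smith normal forms.

## III. CHARACTERIZATION OF THE OPTIMAL DELAY

**Theorem 1:** In the model of Section II, the following hold as $d\to\infty$.

(a) If there is no bottleneck, then $R(d)=\Theta(1)$.

In the other cases, assume that there is a bottleneck.

(b) If $q$ has no zero in $|z|\le1$, then $R(d)=\Theta(\log d)$.

(c) Suppose $q$ has no zero in $|z|<1$, and its zeros on $|z|=1$ have largest multiplicity $m\ge1$. If $m=1$, then $c\log d\le R(d)\le C\log^2d$. If $m\ge2$, then
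$$c\,d^{\gamma}\le R(d)\le C\,d^{\gamma}(\log d)^{1-\gamma},\qquad\gamma=\frac{m-1}{2m-1}.$$

(d) If $q$ has a zero in $|z|<1$, which includes the case $q=0$, then $R(d)=\Theta(\sqrt d)$.

**Remark 1:** Let $q_0$ be the echo polynomial for $\delta\equiv0$. By (4), $q_0$ divides $q$, and $q$ divides $z^{\max\delta}q_0$. So $q$ is $q_0$ times a power of $z$. Signalling delays therefore either leave the case and the value of $m$ unchanged, or move the network to case (d).

We prove the lower bounds through Propositions 1–5, and the upper bounds in Section IV. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of the coefficient sequence of a polynomial or power series.

### 1. Two Basic Properties

**Proposition 1:** Suppose $q$ vanishes at $\zeta\in\mathbb C$ to order at least $m\ge1$. Then there are a random row $j$ and a polynomial row vector $y$ such that $y_j$ has finite order $a\ge 0$ at $\zeta$, and $yM\Delta_j$ has order at least $a+m$ there. If $\zeta\ne0$, then also $yM$ has order at least $m$ at $\zeta$, and $y_e(\zeta)\ne0$ for some bottleneck $e$.

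*Proof:* For each random $j$, take a Smith form $UM\Delta_jU'$, where $U,U'$ are polynomial matrices with nonzero constant determinants. Let $s_i$ be its diagonal entry in row $i$, with $s_i=0$ for a zero row, and let $y^i$ be row $i$ of $U$. Then $s_i$ divides $y^iM\Delta_j$, and $y^i(\zeta)\ne0$.

Equation (4) is solvable exactly when $s_i$ divides $fy^i_j$ for all $i$. Hence some $i,j$ have $y^i_j\ne0$ and $\operatorname{ord}_\zeta s_i\ge m+\operatorname{ord}_\zeta y^i_j$. Take $y=y^i$.

If $\zeta\ne0$, then $\Delta_j(\zeta)$ is invertible, which gives the order of $yM$. Suppose $y(\zeta)$ vanished on all link rows. Then $y(\zeta)M(\zeta)=0$ would say that $y_{e^-k}(\zeta)=\zeta^{\ell_e}y_{e^+k}(\zeta)$ for every used pair, with value zero at the destination. Following used pairs would give $y(\zeta)=0$, a contradiction. ∎

Fix a policy of finite cost. Let $X_{ek}(t)$ count the class-$k$ transmissions on $e$ up to time $t$, and let $Q(t)$ be the number of packets waiting at nodes. Let the *waste* $J(t)$ count the opportunities left idle on bottlenecks plus the transmissions on unused pairs. All processes are zero at negative times.

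**Proposition 2:**
$$\bar N-dL\ \ge\ \limsup_{T\to\infty}\frac1T\Big(\int_0^T\mathbb EQ(t)\,dt+c\,d\,\mathbb EJ(T)\Big).$$

*Proof:* Let $N_{vk}(T)$ count the class-$k$ packets waiting at or travelling toward $v$. By (2) and conservation of packets, at time $T$,
$$\sum\ell_eX_{ek}=\sum\bar\ell_{ek}X_{ek}-\sum p_eX_{ek}+\sum\pi_{vk}(A_{vk}-N_{vk}).$$
Taking expectations gives
$$\mathbb E\sum\ell_eX_{ek}(T)\ge LT+c\,\mathbb EJ(T)-C\,\mathbb EN(T).$$

Packets leave at a bounded mean rate, so $\mathbb EN(T+t)\ge\mathbb EN(T)-Ct$. Since $\bar N<\infty$, this forces $\mathbb EN(T)=o(T)$. Finally, with $\ell=\max_e\ell_e$,
$$\int_0^{T+\ell d}N(t)\,dt\ge\int_0^TQ(t)\,dt+d\sum\ell_eX_{ek}(T).$$
Take expectations, divide by $T$, and let $T\to\infty$. ∎

Every new packet waits for an opportunity at its source, which takes mean time at least $1/\sum\mu_e$. Thus Proposition 2 gives $R(d)\ge c$, the lower bound in (a).

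Put $\rho=1+\bar N-dL$. It suffices to prove the remaining lower bounds for $\rho$. For all large $T$,
$$\int_0^T\mathbb EQ(t)\,dt\le\rho T,\qquad\mathbb EJ(T)\le C\rho T/d. \tag{5}$$

Write $X[t]=X(t+d)-X(t)$ for the vector of increments on the used pairs, and define $W[t]$ likewise. Let $z$ act on functions of time by $t\mapsto t-d$. Counting packets at nodes and opportunities on bottlenecks gives
$$M(z)X[t]=W[t]+r(t), \tag{6}$$
where $|r(t)|\le C\big(Q(t)+Q(t+d)+J(t+d)-J(t-\ell d)\big)$. By (5) and the capacity constraints,
$$\int_0^T\mathbb E|r(t)|\,dt\le C\rho T\ \text{ for all large }T,\qquad \mathbb E|X[t]|\le Cd. \tag{7}$$

We also need a moment bound. Let $Y$ be a real linear combination of independent centered Poisson variables, each of variance at least one. Then $\mathbb EY^4\le4(\mathbb EY^2)^2$, so Hölder's inequality gives
$$\mathbb E|Y|\ge\tfrac12(\mathbb EY^2)^{1/2}. \tag{8}$$

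### 2. The Cost of a Bottleneck

**Proposition 3:** If there is a bottleneck, then $\rho\ge c\log d$.

*Proof:* We may assume $\rho\le d$. Fix a bottleneck $e$. Let $Y(t)$ be $Q(t)$ plus the number of packets that reach $e^-$ during $(t,t+\rho]$. Those that arrive over a link were sent by time $t$. Hence $Y(t)$ is independent of the increment of $S_e$ on this interval, and $\mathbb EY(t)\le\mathbb EQ(t)+C_1\rho$.

Put $n=\lceil2(C_1+1)\rho\rceil$. By (5) and Markov's inequality, the average of $\mathbb P(Y(t)<n)$ over $[0,T]$ is at least $1/2$. The interval contains exactly $n$ opportunities of $e$ with probability at least $e^{-\mu_e\rho}(\mu_e\rho/n)^n\ge e^{-C\rho}$. When both events occur, an opportunity is wasted. Therefore
$$\tfrac12Te^{-C\rho}\le\int_0^T\mathbb E[J(t+\rho)-J(t)]\,dt\le\rho\,\mathbb EJ(T+\rho).$$
By (5), $d\le C\rho^2e^{C\rho}$. ∎

### 3. A Zero Inside the Unit Circle

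**Proposition 4:** If $q(\zeta)=0$ with $|\zeta|<1$, then $\rho\ge c\sqrt d$.

*Proof:* Take $j,y,a$ from Proposition 1 with $m=1$. Fix $t\ge0$, and let $G$ be the sign of $W_j[t]-\mathbb EW_j[t]$, minus the mean of that sign. Then $|G|\le2$ and $\mathbb EG=0$. By (8),
$$\Gamma:=\mathbb E(GW_j[t])=\mathbb E\big|W_j[t]-\mathbb EW_j[t]\big|\ge c\sqrt d.$$

The variable $G$ is independent of $W_i[t+nd]$ for $(i,n)\ne(j,0)$. By the information constraint, it is also independent of $X_{ek}[t+nd]$ for every integer $n<\delta(\omega(j),e^-)$. We can therefore define power series $g,b$ by
$$\Delta_j(z)g(z)=\sum_{n\ge0}\mathbb E\big(GX[t+nd]\big)z^n,\qquad b(z)=\sum_{n\ge0}\mathbb E\big(Gr(t+nd)\big)z^n.$$
Their coefficients are $O(d)$, so they converge in $|z|<1$. Equation (6) gives $M\Delta_jg=\Gamma\mathbf 1_j+b$.

Multiply by $y$ and differentiate $a$ times at $\zeta$. The left side vanishes, while $y_j^{(a)}(\zeta)\ne0$. For a fixed $\theta\in(|\zeta|,1)$, Cauchy's estimate yields
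$$\Gamma\le C\sum_{n\ge0}\theta^n\,\mathbb E|r(t+nd)|.$$
Averaging over $t\in[0,T]$ and using (7) gives $\Gamma\le C\rho\sum_n\theta^n(1+nd/T)$. Let $T\to\infty$. ∎

### 4. A Zero on the Unit Circle

**Proposition 5:** If $q$ has a zero $\zeta$ of multiplicity $m$ with $|\zeta|=1$, then $\rho\ge c\,d^{(m-1)/(2m-1)}$.

*Proof:* Take $y$ and the bottleneck $e$ from Proposition 1. Then $yM=(1-z/\zeta)^mF(z)$ for a fixed polynomial row vector $F$. For an integer $n\geq1$, put
$$f(z)=\Big(\sum_{i=0}^{n-1}(z/\zeta)^i\Big)^m.$$
Then $fyM=(1-(z/\zeta)^n)^mF$. Also, $fy_e$ has degree at most $Cn$, and modulus at least $cn^m$ at $\zeta$. Hence
$$\|fyM\|_1\le C,\qquad\|fy\|_1\le Cn^m,\qquad\|fy_e\|_2\ge cn^{m-1/2},$$
the last by Cauchy–Schwarz.

Apply the operator $f(z)y(z)$ to (6), at a time $t$ so large that only nonnegative times are involved:
$$Y:=(fy)(z)W[t]=(fyM)(z)X[t]-(fy)(z)r(t).$$
Here $Y$ is a linear combination of independent Poisson variables with means of order $d$. Applying (8) to its real and imaginary parts gives
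$$2\,\mathbb E|Y|\ge\mathbb E|Y-\mathbb EY|\ge c\sqrt d\,n^{m-1/2}.$$

Average over $t$ and use (7) to obtain
$$c\sqrt d\,n^{m-1/2}\le Cd+Cn^m\rho.$$
Choose $n=\lceil C_2d^{1/(2m-1)}\rceil$, with $C_2$ so large that the term $Cd$ is at most half of the left side. Then $\rho\ge c\sqrt{d/n}\ge c\,d^{(m-1)/(2m-1)}$. ∎

## IV. CONSTRUCTION OF THE POLICIES

For $0\le\varepsilon\le1$, let $x^\varepsilon=(1-\varepsilon)x^*+\varepsilon x^\circ$. This flow leaves slack at least $c\varepsilon$ on every link, and its total length is at most $L+C\varepsilon$.

In both policies below, a router uses packets received over its incoming links. This respects the information constraint, because $\delta(e^-,e^+)\le\ell_e$ and $\delta$ satisfies the triangle inequality.

### 1. Random Splitting

**Proposition 6:** Always $R(d)\le C\sqrt d$. If there is no bottleneck, then $R(d)\le C$.

*Proof:* Decompose $x^\varepsilon$ into path flows, and give each new packet a random path in these proportions. Divide the opportunities of each link at random among its paths, in proportion to their flows.

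Each path becomes a tandem of exponential queues separated by constant delays. By Burke's theorem [16], every stationary queue in the tandem has Poisson input. Its mean length at link $e$ is therefore $x_e^\varepsilon/(\mu_e-x_e^\varepsilon)$. Starting empty only lowers the total population. Thus $\bar N\le dL+Cd\varepsilon+C/\varepsilon$, and we take $\varepsilon=d^{-1/2}$. If there is no bottleneck, then $x^*$ itself has slack on every link, and we take $\varepsilon=0$. ∎

### 2. Damping the Echo

From now on, $q$ has no zero in $|z|<1$. Let $m$ be the largest multiplicity of a zero on the circle, with $m=0$ if there is none.

We divide the time $d$ into $D=2^I$ steps, and let $s$ stand for a delay of one step, so that $z=s^D$. Put
$$\sigma^2=1\ \text{ if }m=0,\qquad\sigma^2=\sum_{a=0}^I2^{a(m-1)/m}\ \text{ if }m\ge1.$$
The next proposition splits a fluctuation into three parts. The part $H$ will be cancelled by rerouting, the part $(1-s)Z$ absorbed by queues, and the part $\Lambda$ absorbed by spare capacity.

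**Proposition 7:** There are real power series $H,Z,\Lambda$ in $s$ with $H+(1-s)Z+\Lambda=1$ and
$$\|H(s)/q(s^D)\|_2\le C\sigma,\qquad\|Z\|_2\le C\sigma,\qquad\|\Lambda\|_2\le C\sigma/D,$$
where $C$ does not depend on $D$.

*Proof:* If $m=0$, take $H=1$ and $Z=\Lambda=0$. Now let $m\ge1$.

*Damping.* For real $n\ge1$, put $\beta=1-1/n$ and
$$B_n(z)=\prod_\zeta\Big(\frac{1-z/\zeta}{1-\beta z/\zeta}\Big)^{m_\zeta}.$$
The product is over the zeros of $q$ on the circle, with multiplicities $m_\zeta$. These occur in conjugate pairs, so $B_n$ has real coefficients. We claim that
$$\|1-B_n\|_2^2\le C/n,\qquad\|B_n/q\|_2^2\le Cn^{2m-1}. \tag{9}$$

For $|w|=1$ we have $|1-\beta w|\ge\max(1/n,|1-w|/2)$ and
$$1-\frac{1-w}{1-\beta w}=\frac{w/n}{1-\beta w}.$$
Also $\|1/(1-\beta w)\|_2^2\le n$. Thus each fraction in $B_n$ has modulus at most $2$ on the circle, and differs from $1$ by a function of squared norm at most $1/n$. Telescoping the product and using Parseval's identity proves the first bound.

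Each point of the circle is close to at most one $\zeta$. Hence, on the circle,
$$|B_n/q|\le C\sum_\zeta|1-\beta z/\zeta|^{-m}\le Cn^{m-1}\sum_\zeta|1-\beta z/\zeta|^{-1},$$
which proves the second bound.

*Scales.* Let $\alpha_a(s)=2^{-a}(1+s+\dots+s^{2^a-1})$. Put $\phi_a=\alpha_a-\alpha_{a+1}$ for $0\le a<I$, and $\phi_I=\alpha_I$. These polynomials sum to $1$ and have degree less than $D$. Their coefficient sequences are Haar functions, so they are mutually orthogonal, and $\|\phi_a\|_2^2\le2^{-a}$.

For $a<I$, the polynomial $\psi_a=\phi_a/(1-s)$ has coefficients $\psi_a(\tau)\ge0$. They are at most $\min\big(\tfrac12,(\tau+1)2^{-a-1}\big)$, and vanish unless $\tau+1<2^{a+1}$. Consequently,
$$\sum_a\psi_a(\tau)\le2,\qquad\sum_\tau\psi_a(\tau)\le2^a. \tag{10}$$

With $n_a=2^{a/m}$ and $z=s^D$, define
$$H=\sum_{a\le I}\phi_a(s)B_{n_a}(z),\quad Z=\sum_{a<I}\psi_a(s)\big(1-B_{n_a}(z)\big),\quad\Lambda=\phi_I(s)\big(1-B_{n_I}(z)\big).$$
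The required identity is immediate. Different powers of $z$ occupy disjoint blocks of $D$ coefficients. So orthogonality and (9) give
$$\|H/q\|_2^2\le C\sum_a2^{-a}n_a^{2m-1}=C\sigma^2.$$

Let $g_{ai}$ be the coefficient of $z^i$ in $1-B_{n_a}$. For $0\le\tau<D$, the coefficient of $s^{\tau+iD}$ in $Z$ is $\sum_a\psi_a(\tau)g_{ai}$. By Cauchy–Schwarz and (10), its square is at most $2\sum_a\psi_a(\tau)g_{ai}^2$. Summing gives $\|Z\|_2^2\le C\sum_a2^a/n_a=C\sigma^2$. Finally, $\|\Lambda\|_2^2\le C/(Dn_I)\le C\sigma^2/D^2$. ∎

### 3. Metered Shortest-Queue Routing

Let $K$ be a large constant, fixed below. Choose $D$ as the largest power of two for which the step length $h=d/D$ satisfies $h\ge K\sigma^2\log d$. By maximality, $h=O(\sigma^2\log d)$. For $m\ge2$ we have $\sigma^2\le C(d/h)^{(m-1)/m}$, and for $m=1$ we have $\sigma^2\le C\log d$. Therefore
$$h=\begin{cases}O(\log d),&m=0,\\ O(\log^2d),&m=1,\\ O\big(d^{\gamma}(\log d)^{1-\gamma}\big),&m\ge2.\end{cases} \tag{11}$$

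Set $\varepsilon=1/D$, which tends to zero, and write $x=x^\varepsilon$. Using the common seed, split each $S_e$ into independent Poisson streams of *spare* opportunities, of rate $\kappa\varepsilon$, and *regular* opportunities, of rate $\mu_e'=\mu_e-\kappa\varepsilon$. For a small enough constant $\kappa>0$,
$$x_{ek}\ge\kappa\ \text{ on used pairs},\qquad\mu_e'-x_e\ge\begin{cases}\kappa\varepsilon&\text{on bottlenecks},\\ \kappa&\text{on other links}.\end{cases} \tag{12}$$

Time is divided into *epochs* of $\lceil d^4\rceil$ steps. Number the steps of the current epoch $\tau=0,1,\dots$. Let $\xi_{vk}(\tau)$ and $\xi_e(\tau)$ be the numbers of arrivals and regular opportunities in step $\tau$, minus their means. Set them to zero for $\tau<0$.

Take the $P_j$ from (4) with $f=q$. For a random node row $j=(v,k)$, fix a path of used pairs from $v$ to the destination. Let $F_j(z)$ have entry $z^i$ on the pair that starts at distance $i$ along this path, and zero off the path. For a link row, let $F_j=0$. In both cases $MF_j=\mathbf 1_j+E_j$, where $E_j$ is a fixed polynomial vector supported on the link rows.

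Define the *plan* $Y$ by
$$U_j=\frac{\Delta_jP_j}{q}H+F_j\Lambda,\qquad\tilde x(\tau)=\sum_j(U_j\xi_j)(\tau-1),\qquad Y(\tau)=hx+\tilde x(\tau). \tag{13}$$
The sum is over random rows, power series in $s$ act by convolution, and $\tilde x=0$ on unused pairs. The $(e,k)$ entry of $U_j$ is divisible by $z^{\delta(\omega(j),e^-)}$. Hence router $e^-$ can compute $Y_{ek}(\tau)$ at the start of step $\tau$.

Let $\xi$ be the vector of the $\xi_j$ over the rows of $M$. Proposition 7 gives
$$(M\tilde x)(\tau+1)=\xi(\tau)-(Z\xi)(\tau)+(Z\xi)(\tau-1)+\sum_j(E_j\Lambda\xi_j)(\tau). \tag{14}$$

**Algorithm 1** (Metered shortest-queue routing). A packet is *fresh* during the epoch in which it enters, and *stale* afterwards.

1. Each pair $(e,k)$ with $x_{ek}>0$ has a queue. A fresh packet reaching a node joins the shortest outgoing queue of its class, with ties broken in a fixed order.
2. At the start of step $\tau$, pair $(e,k)$ receives tickets that bring its total for the epoch to $\lfloor\sum_{0\le\tau'\le\tau}\max(Y_{ek}(\tau'),0)\rfloor$.
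3. Each regular opportunity of $e$ consumes the oldest ticket at that link, if there is one. It sends a packet from the ticket's queue, if that queue is nonempty.
4. At the end of the epoch, all tickets are cancelled and all remaining packets are removed from these queues. Stale packets follow shortest paths, using spare opportunities only, oldest packet first.

**Proposition 8:** For $K$ large enough, Algorithm 1 has $\bar N\le dL+Ch$.

*Proof:* Let $\bar k$ be the number of classes, and put $\eta=\kappa/(\bar k+1)$. Let $\Omega$ be the event that, at every step of the epoch:

- every $\xi_{vk}$, $\xi_e$, $\tilde x_{ek}$ and $Z\xi_j$ has modulus at most $\eta h$;
- every entry of $\sum_jE_j\Lambda\xi_j$ has modulus at most $\eta\varepsilon h$.

After multiplying the last quantities by $D$, each quantity is a linear combination of independent centered Poisson variables with variances at most $Ch$. By Proposition 7, its coefficients have norm at most $C\sigma$. Bernstein's inequality bounds the probability of exceeding $\eta h$ by
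$$2\exp\Big(-\frac{\eta^2h^2}{C(h\sigma^2+\eta h\sigma)}\Big)\le2e^{-ch/\sigma^2}\le 2d^{-cK},$$
with $c$ independent of $K$. Fix $K$ so that a union bound gives $\mathbb P(\Omega^c)\le d^{-20}$.

*The plan is nearly feasible.* On $\Omega$, (12) gives $0\le Y_{ek}(\tau)\le Ch$. Moreover, the following hold for every run of consecutive steps in the epoch.

(i) The sum of $\sum_kY_{ek}(\tau)$ exceeds the number of regular opportunities of $e$ by at most $Ch$.

(ii) At a node $v$ other than the destination of $k$, the class-$k$ arrivals plus the sum of $\sum_{e^+=v}Y_{ek}(\tau-D\ell_e)$ exceed the sum of $\sum_{e^-=v}Y_{ek}(\tau)$ by at most $Ch$.

For a link that is not a bottleneck, (i) holds step by step, by (12) and the choice of $\eta$. For a bottleneck, sum its row of (14). The $Z$ terms telescope, and the shift by one step costs $O(h)$. The last term is at most $\eta\varepsilon h$ per step, which the slack in (12) covers.

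For (ii), sum the node row of (14), where the last term vanishes, and add the conservation equation (1) for $x$. If $(v,k)$ is not a row, then (1) alone suffices.

*Fresh queues are short on $\Omega$.* Apply (i) to the period since link $e$ last had no tickets. It shows that $e$ never holds more than $Ch$ tickets. Hence the number of tickets consumed by each pair stays within $Ch$ of its cumulative plan.

Each fresh transmission consumes a ticket. So by (ii), in any interval, the number of fresh class-$k$ packets reaching $v$ exceeds the number of class-$k$ tickets consumed at $v$ by at most $C_3h$. At the start of the epoch this remains true, because $Y(\tau)=hx\ge0$ for $\tau<0$.

Suppose $v$ has $g$ class-$k$ queues, and let $b>C_3h$ be an integer. Consider the first time one of them reaches $b+1$. By the shortest-queue rule, their total is then $gb+1$. Just after the last time one of them was empty, their total was at most $(g-1)b+1$. Every ticket consumed in between sent a packet. Thus $b\le C_3h$, a contradiction. So on $\Omega$ at most $Ch$ fresh packets are waiting at any time.

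*The cost of fresh packets.* Let $T=h\lceil d^4\rceil=O(d^5)$ be the epoch length. On $\Omega$, the total time that fresh packets spend in transit is at most $d\sum_\tau\sum_{e,k}\ell_eY_{ek}(\tau)$.

Each $\tilde x_{ek}(\tau)$ has mean zero and variance at most $Ch\sigma^2\le Ch^2$. Therefore
$$|\mathbb E(\tilde x_{ek}(\tau);\Omega)|=|\mathbb E(\tilde x_{ek}(\tau);\Omega^c)|\le Chd^{-10}.$$
The contribution of $\Omega$ to the mean fresh population is thus at most
$$Ch+d(L+C\varepsilon+Cd^{-10})\le dL+Ch.$$

On $\Omega^c$, the fresh population is at most the number $\mathcal A$ of arrivals in the epoch. Cauchy–Schwarz gives $\mathbb E(\mathcal A^2;\Omega^c)\le CT^2d^{-10}\le C$, so $\Omega^c$ contributes at most $C$.

*The cost of stale packets.* The numbers $\nu$ of packets that become stale at the ends of successive epochs are i.i.d., and independent of the spare opportunities. On $\Omega$ at most $Cd$ fresh packets are waiting or in transit. Hence $\mathbb E\nu^2\le Cd^2$.

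The oldest stale packet is never blocked. Let $n$ be the number of nodes. From the moment a packet becomes the oldest, its remaining time is stochastically at most $n\ell d$ plus $n$ independent exponential times of rate $\kappa\varepsilon$, whatever the past. This bound has second moment at most $Cd^2$, since $1/\varepsilon\le d$.

The stale population is therefore dominated by that of a single-server FIFO queue with these service times, fed by one batch every $T$ time units. The work $V$ in a batch satisfies $\mathbb EV^2\le Cd^4$ and $\mathbb EV\le T/2$. Kingman's bound [17] says that the mean wait of a batch is at most $\operatorname{Var}V/(2(T-\mathbb EV))$, which is at most $C$. The packets of a batch thus spend total mean time at most
$$C\,\mathbb E\nu+\mathbb E(\nu V)\le Cd^3=o(T).$$
Stale packets add $o(1)$ to $\bar N$. ∎

Propositions 6 and 8, with (11), give all the upper bounds. This completes the proof of Theorem 1.

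## V. RESULTS FOR PARTICULAR NETWORKS

### 1. A Single Destination

Suppose there is one class, and drop the index $k$. Call a link *free* if it is used and is not a bottleneck. An *outlet* of $v$ is a path of free links from $v$ to the destination, with link directions ignored. The destination has the empty outlet. An outlet is *below level $\theta$ as seen from $u$* if each of its links $e$ satisfies
$$\pi_{e^-}+\delta(u,e^-)\le\theta.$$

**Theorem 2:** Suppose there is one class and at least one bottleneck. Then $R(d)=\Theta(\log d)$ if both conditions below hold, and $R(d)=\Theta(\sqrt d)$ otherwise.

(O1) Every node $u$ that is a source or the tail of a bottleneck has an outlet below level $\pi_u$ as seen from $u$.

(O2) For every bottleneck $j$, its head $j^+$ has an outlet below level $\pi_{j^+}+\ell_j$ as seen from $j^-$.

**Remark 2:** For $\delta\equiv0$, think of the potentials as heights. Condition (O1) then says that each of these nodes drains to the destination without the path rising above its starting point. In particular, the first link of the outlet must leave $u$. So logarithmic excess requires the tail of every bottleneck to be a forking node, however fast the signalling is.

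*Proof of Theorem 2:* Fix a random row $j$, and let $u=\omega(j)$. Consider power series solutions of $Mg=\mathbf 1_j$ in which each $g_e$ is divisible by $z^{\delta(u,e^-)}$. The link rows determine $g$ on the bottlenecks.

On free links put $\hat g_e=z^{\pi_{e^-}}g_e$, a formal series with real exponents, and multiply node row $v$ by $z^{\pi_v}$. Since $\pi_{e^-}=\pi_{e^+}+\ell_e$ on free links, the node rows become ordinary flow conservation equations for $\hat g$:

- If $j$ is a node row, the net outflow is $z^{\pi_u}$ at $u$.
- If $j$ is a bottleneck, it is $-z^{\pi_u}$ at $u$ and $z^{\pi_{j^+}+\ell_j}$ at $j^+$. These exponents differ, because $p_j>0$.

The net outflow is zero elsewhere, and the destination has no equation.

The coefficient of $z^\theta$ in $\hat g$ is a signed flow on the free links with $\pi_{e^-}+\delta(u,e^-)\le\theta$. Such a flow can carry one unit between a node and the destination only if these links connect the two. Hence solvability for all $j$ implies (O1) and (O2). If either condition fails, then $q(0)=0$, since otherwise $\Delta_jP_j/q$ would be a solution.

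Conversely, suppose the outlets exist. Along an outlet of level $\theta$, add $\pm z^{\theta-\pi_{e^-}}$ to $g_e$, with the sign given by the required direction of flow. Potentials differ by integers along free links, so these exponents are integers. They are at least $\delta(u,e^-)$. This gives polynomial solutions, so $q=1$. Now apply Theorem 1(b) and (d). ∎

As an example, take a forking node with arrival rate $\lambda<\mu_1+\mu_2$ and two links to the destination, of lengths $1$ and $2$ and capacities $\mu_1$ and $\mu_2$. The excess has order $1$, $\sqrt d$ or $\log d$ according as $\lambda<\mu_1$, $\lambda=\mu_1$ or $\lambda>\mu_1$.

Now let the faster path have its bottleneck one hop beyond the fork, at a node with no other exit. Then (O1) fails, and even a fully informed controller incurs excess $\Theta(\sqrt d)$.

### 2. Every Exponent Occurs

**Theorem 3:** For every $m\ge1$ there is a network with $3m$ classes that has bottlenecks and has $q(z)=(1+z^3)^m$, for every $\delta$ allowed in Section II.

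**Remark 3:** For $m=2$, this is a six-class network in which $R(d)$ lies between $cd^{1/3}$ and $Cd^{1/3}(\log d)^{2/3}$.

*Proof of Theorem 3:* Take $m$ directed triangles. For $1\le t\le m$ and $i\in\mathbb Z_3$, the *ring link* $b_{t,i}$ runs from node $u_{t,i}$ to node $u_{t,i+1}$. For $t<m$, a *connector* runs from $u_{t,2}$ to $u_{t+1,0}$. All these links have length $1$.

Class $(t,i)$ enters at $u_{t,i}$ at rate $2$. It has its own destination node, with no outgoing links and two incoming links:

- For a class $(t,0)$ with $t<m$, these are a *direct link* of length $8$ from $u_{t,0}$, and an *exit link* of length $1$ from $u_{t+1,1}$.
- For every other class, they are a direct link of length $5$ from $u_{t,i}$, and an exit link of length $1$ from $u_{t,i+2}$.

Each class has exactly two simple routes: its direct link, and a *ring route* ending in its exit link. In the first case the ring route has length $5$ and three ring links. In the second it has length $3$ and two ring links.

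Give each ring link a capacity equal to the number of ring routes through it, and give every other link capacity $3$. The direct links alone carry the load with spare capacity.

Sending one unit on every route saturates exactly the ring links. With price $1$ on each ring link, the two routes of each class have equal priced length. This flow is therefore optimal, and every optimal flow saturates the ring links. Optimal flows contain no cycles. So the bottlenecks are the ring links, and the used pairs are those on the two routes of each class.

Now solve $Mg=\mathbf 1_j$. Let $f_{t,i}$ be the entry of $g$ for class $(t,i)$ on $b_{t,i}$. By the node rows, the later entries on its ring route are $zf_{t,i},z^2f_{t,i},\dots$. The entry on its direct link is $-f_{t,i}$, plus $1$ if $j$ is its source row. The link rows become
$$f_{t,i}+zf_{t,i-1}+[i=0,\ t>1]\,z^3f_{t-1,0}=[j=b_{t,i}], \tag{15}$$
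where $[\cdot]$ is the indicator.

This system is block triangular, with $m$ diagonal blocks of determinant $1+z^3$. The solution is thus unique, and $(1+z^3)^mg$ is a polynomial vector. For $j=b_{1,0}$, solving block by block gives
$$f_{t,0}=\frac{(-z^3)^{t-1}}{(1+z^3)^t},$$
so the whole factor $(1+z^3)^m$ is needed.

Finally, iterating (15) writes each entry of $g$ as a sum of terms $\pm z^n$. In each term, $n$ is the length of a directed walk from $\omega(j)$ to the tail of the link concerned. Since $\delta$ never exceeds the length of such a walk, $\Delta_j^{-1}(1+z^3)^mg$ is a polynomial vector. Hence $q=(1+z^3)^m$. ∎

These examples do not depend on exact values of the rates. The matrix $M(1)$ is invertible, so small changes to the positive arrival rates and the capacities preserve the used pairs, the bottlenecks and $q$. The construction does use triangles of equal perimeter, as would arise from different wavelengths on the same fiber ring.

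## VI. CONCLUSION

For a fixed Markovian network with integer link lengths, the zeros of the echo polynomial determine the exponent of the optimal excess delay as the transit delays grow. The possible exponents are exactly $0,1/3,2/5,3/7,\dots$ and $1/2$. The logarithmic behavior of a single forking node extends to a single-destination network with bottlenecks exactly when the outlet conditions hold. With several destinations, diverted flows can resonate and produce the intermediate exponents.

Our bounds match up to constants except when the zeros nearest the origin lie on the unit circle. In that case they differ by at most a factor $O(\log d)$, and the exact order remains open. We have also not treated incommensurate link lengths, or policies that must work without knowing the traffic rates.
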